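# Previewed Ensemble Active Learning: Matching the Dynamic Oracle on Its Own Trajectory

Claude

*Autonomous unpublished manuscript*

**Abstract.** An ensemble of active learning criteria should do as well as an oracle that knows which criterion to use at every stage. Existing bandit guarantees fall short of this, because they evaluate the oracle on the labelled sets that the ensemble itself produced. We prove the full guarantee for local pipelines, in which each score and each prediction consults at most $k$ labelled points and scores lie in $[\gamma,1]$. In one session of $T$ labels, our ensemble comes within $T^{1-\Omega(\gamma/k)}$ of the area under the learning curve that any such oracle would obtain in its own session. The oracle may switch criteria at every step. We need no variation budget and no assumption on the data. Against the best single criterion, the minimax regret is $\Theta(T^{1-1/(k/\gamma+2)})$. For nearest-neighbour pipelines on regular data of fixed dimension it is $\tilde\Theta(T^{2/3})$. The locality condition is sharp: regret is sublinear for $k=o(\log T)$, and it can be linear for every learning algorithm once $k\ge\log_2T$.

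## I. Introduction

The most useful query criterion in Active Learning (AL) depends on the dataset and on how much has already been labelled. This has led to ensembles that choose among criteria during the session [1]–[3]. Dynamic Ensemble Active Learning (DEAL) [4] set the strongest target for such methods: an oracle that knows the right criterion at each iteration. It supported this target with a dynamic regret bound under a variation budget.

That bound answers a weaker question than the one a user would ask. It compares each query with the best alternative query *from the same labelled set*. An oracle in charge from the start would have built different labelled sets, and its criteria would then have given different advice. Its learning curve can be much higher even when dynamic regret is bounded by a constant. The comparison we want is counterfactual, and at first it looks unaffordable. With $N$ criteria there are $N^T$ schedules, and trying one of them uses the whole budget.

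We show that the comparison is affordable for neighbourhood-based learners. Two facts make it so.

First, a session can be *previewed*. A prediction late in the session depends on a few labelled points, whose selection depended on a few earlier ones, and so on. Although this recursion reaches back to the first query, it involves only $T^{1-\gamma/k}$ points, up to constants. One such set of points serves all schedules at once.

Second, the oracle has far less freedom than its $T\log N$ bits of choice suggest. It names a criterion before that criterion draws an instance, and most nearby queries commute. We show that its complete run is within $\tilde O(\sqrt{NT})$ nats of a prior that can be computed without labels.

Together these give Previewed Ensemble Active Learning (PEAL). To our knowledge it is the first ensemble of history-dependent criteria with sublinear regret against a dynamic oracle that follows its own trajectory.

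## II. Background and Related Work

### A. Active Learning

Examples $(x,l)$ are drawn from an arbitrary distribution $\mathcal D$. A finite pool sampled with replacement is one case. Instances are free and labels must be bought. Each instance carries an independent random seed, used to randomise rules and break ties.

**Definition 1 ($k$-local pipeline).** Fix similarity functions $\rho_1,\dots,\rho_J$ and positive integers with $k_1+\dots+k_J=k$. The *view* of $x$ in a labelled set lists, for each $j$, the $k_j$ members $x'$ with the largest $\rho_j(x,x')$, together with their labels and notes. If there are fewer than $k_j$ members, all are listed. A pipeline consists of:

1. $N$ *criteria*. Each gives $x$ a score in $[\gamma,1]$ that depends on $x$ and its view, and queries an instance drawn from $\mathcal D$ reweighted by this score.
2. A *note rule*. A newly labelled point stores a note computed from its instance, label and view, and from the criterion in use.
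3. A *classifier*, whose prediction at $x$ depends on $x$ and its view.

These rules do not depend on time and are otherwise arbitrary. We take $\gamma\le1/2$ and write
$$q=k/\gamma\ge2 .$$

The definition covers $k$-nearest neighbours in any metric or embedding, label propagation by $k$ random walks, and bagging with bags of total size $k$. It also covers an online kernel learner evaluated on its $k$ nearest labelled points, with the coefficients stored as notes. For these learners it includes soft versions of uncertainty, committee, furthest-first, density and random sampling.

We implement queries by rejection sampling. The *stream* is an i.i.d. sequence of proposals $(x_i,l_i,u_i)$, where the coin $u_i$ is independent and uniform on $[0,1]$. Proposal $i$ is accepted, and its label revealed, if $u_i$ is at most its current score. It is *forced* if $u_i\le\gamma$. Every criterion accepts a forced proposal.

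Let $y_t$ be the accuracy on $\mathcal D$ after $t$ acceptances. As in [4], the return of a session is the area under its learning curve, $Y=\sum_{t=1}^Ty_t$.

### B. Bandits for Active Learning

COMB [1] and ALBL [2] treat criteria as experts in EXP4 [5] and its variants. DEAL [4] adds restarts, following [6], and states a bound
$$\sum_{t=1}^T\max_ny_t^n-\mathbb E\sum_{t=1}^Ty_t=O\big((N\log N\cdot V_T)^{1/3}T^{2/3}\big). \tag{1}$$
Here $V_T$ is the variation budget, and $y_t^n$ is the expected reward of applying criterion $n$ to the learner's current labelled set. Later work on non-stationary bandits removes the need to know the amount of change [7], [8], but keeps this kind of comparator.

### C. Counterfactual Guarantees

**Policy regret.** Evaluating a comparator on its own trajectory gives policy regret [9]. It is linear in general, and the positive results of [9] require bounded memory, which a labelled set does not have. Running several active learners separately and selecting among them [10] multiplies the label cost by their number. Good-UCB [11] matches an oracle's own trajectory for a discovery objective, when the experts are fixed distributions with disjoint supports. Oracles that choose among strategies are also used as empirical benchmarks [12].

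**Evaluating a learner with few labels.** The closest earlier results concern passive learners. Blum and Hu [13] estimate the accuracy of nearest-neighbour rules from few labels, and Backurs, Blum and Gupta [14] compute individual predictions without training a full model. In our setting the training set is itself the outcome of an adaptive process.

**Techniques.** Simulating a random-order process through its dependencies is due to Nguyen and Onak [15]. We bound the dependencies by backwards analysis [16]. The exponent $1-1/q$ is known for the descendants of one vertex in a random acyclic graph of out-degree $q$ [17]. Our selection step is a standard PAC-Bayesian argument [18].

## III. Previewed Ensemble Active Learning

### A. Policy Regret against the Dynamic Oracle

A *dynamic oracle* knows $\mathcal D$ and all earlier proposals, including their hidden labels. It names a criterion before each new proposal is drawn. The greedy oracle of [4] is one example, and the optimal planner is another.

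An *ensemble* knows the pipeline and sees the instances and coins of the whole stream. It runs one session, choosing a criterion for each proposal. It may also buy $Q$ extra labels, at a cost of one unit each.

**Definition 2 (Policy regret).**
$$R=\sup_{\text{oracles}}\mathbb E\,Y^{\rm oracle}-\mathbb E\,[\,Y^{\rm ensemble}-Q\,]. \tag{2}$$
We write $R_S$ when the supremum is restricted to oracles that switch criterion at most $S$ times. Thus $R_0\le R_S\le R$.

Our upper bounds also hold when the extra labels must come out of the budget $T$ and earn no reward. Cutting the session short by $Q$ labels loses at most $Q$.

### B. The Algorithm

Put $M=\lceil2T/\gamma\rceil$ and $\Lambda=1+\ln M$. A *schedule* $\sigma\in[N]^M$ assigns a criterion to each of the first $M$ proposals. Let $Y_M(\sigma)$ be the part of the return earned on these proposals.

Under $\sigma$, let $A_i$ indicate that proposal $i$ is accepted, and let $a_i$ be the accuracy just after proposal $i$. These are defined by letting the run continue past $T$ labels. Set $c(\tau)=\sum_{i\le\tau}A_i$ and $v(\tau)=\sum_{i\le\tau}A_ia_i$. Since $0\le a_i\le1$,
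$$Y_M(\sigma)=\max_{0\le\tau\le M}\big[v(\tau)-(c(\tau)-T)_+\big]. \tag{3}$$

**Probes.** A probe is a uniform position $I\in[M]$ together with a fresh example $(x',l')$. Let $B$ indicate that, under $\sigma$, the classifier after proposal $I$ is correct on this example. From $m$ independent probes we form
$$\hat c(\tau)=\frac Mm\sum_{p:\,I_p\le\tau}A_{I_p},\qquad \hat v(\tau)=\frac Mm\sum_{p:\,I_p\le\tau}A_{I_p}B_p .$$
Substituting these in (3) gives the estimate $\hat Y(\sigma)$.

**Cones.** The *scan* $\mathcal S(x,i)$ is a subset of the first $i$ proposals. For each $j$, it contains those that $\rho_j(x,\cdot)$ ranks at or above the $k_j$-th forced one. If fewer than $k_j$ are forced, it contains them all. Under every schedule, the view of $x$ after $i$ proposals lies in $\mathcal S(x,i)$.

The *cone* $\mathcal C$ is the smallest set such that:

- $\mathcal C$ contains $I_p$ and $\mathcal S(x'_p,I_p)$ for every probe $p$;
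- $i\in\mathcal C$ implies $\mathcal S(x_i,i-1)\subseteq\mathcal C$.

The cone can be computed without labels. By induction on position, its labels determine the acceptance and the note of each of its members under every schedule. Together with the probe labels, they therefore determine $\hat Y(\sigma)$ for every $\sigma$.

> **Algorithm 1: PEAL**
>
> **Inputs:** a prior $P$ on schedules, which may depend on the unlabelled stream; a complexity $D\ge4$; a number of probes $m$.
>
> 1. Draw $M$ proposals and $m$ probes, and compute the cone.
> 2. Buy the labels of the cone and of the probes, so $Q=|\mathcal C|+m$.
> 3. With $\lambda=\sqrt{2mD}$, draw $\hat\sigma$ from $\hat P(\sigma)\propto P(\sigma)\exp\big(\lambda\hat Y(\sigma)/(2M)\big)$.
> 4. Run $\hat\sigma$ until $T$ proposals are accepted. Use any criterion after position $M$.

The priors and parameters are given in Section IV.

### C. Regret Bounds

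**Theorem 1.** *There is an absolute constant $C$ such that, for every $k$-local pipeline, every $\mathcal D$ and all $N,T\ge2$, PEAL achieves*
$$R\le\frac C\gamma\,\big(N\log^4T\big)^{\frac1{2q+4}}\;T^{\,1-\frac1{2q+4}} .$$
*When tuned for $S$ switches, it achieves*
$$R_S\le\frac C\gamma\,\big(\log N+S\log(NT)\big)^{\frac1{q+2}}\;T^{\,1-\frac1{q+2}} .$$

For fixed $N$ and $\gamma$, the average accuracy therefore approaches that of the best oracle whenever $k=o(\log T)$. Convergence is uniform over distributions. In low dimension, the exponents no longer depend on $k$ or $\gamma$.

**Theorem 2.** *Suppose all rankings are by distance in one metric space of diameter at most $1$. Suppose the instance marginal gives mass between $c_1r^d$ and $c_2r^d$ to every closed ball of radius $r\le1$ centred in its support. Then, for every distribution of labels, PEAL achieves*
$$R=\tilde O\big(N^{1/6}T^{5/6}\big),\qquad R_S=\tilde O\big(((S+1)\log N)^{1/3}\,T^{2/3}\big).$$
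*The notation hides powers of $\log T$ and constants depending on $k,\gamma,d,c_1,c_2$.*

The second bound has the rate of (1), now against the oracle's own session. The next result shows that both bounds on $R_0$ are tight, the second up to logarithms.

**Theorem 3.** *Fix $k$ and $\gamma$. There is $c>0$ such that the following hold whenever $N\ge2$ and $\log N\le cT$. In each case there is a $k$-local pipeline on which every ensemble suffers the stated regret for some $\mathcal D$.*

*(a) $R_0\ge c\,(\log N)^{1/(q+2)}\,T^{1-1/(q+2)}$.*

*(b) $R_0\ge c\,(\log N)^{1/3}\,T^{2/3}$, with nearest-neighbour views and the uniform marginal on $[0,1]$.*

*(c) $R_0\ge cT$ if the ensemble buys no extra labels, although its dynamic regret (1) is at most $1$.*

Locality cannot be relaxed, even for algorithms that discard the pipeline altogether.

**Theorem 4.** *There are constants $N,\gamma,c>0$ with the following property. For all large $T$ there is a $\lceil\log_2T\rceil$-local pipeline such that every algorithm using $T$ labels, with any queries and any classifiers, has expected return at least $cT$ below that of the best single criterion for some $\mathcal D$.*

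### D. Discussion

Table I compares the guarantees, showing only their dependence on $T$.

**Table I: Summary of guarantees**

| Algorithm | Comparator | Evaluated on | Assumption | Regret |
|---|---|---|---|---|
| COMB, ALBL | Best criterion | Learner's session | None | $T^{1/2}$ |
| DEAL | Dynamic oracle | Learner's session | Variation budget | $V_T^{1/3}T^{2/3}$ |
| PEAL | Best criterion | Its own session | Locality | $T^{1-1/(q+2)}$, tight |
| PEAL | Dynamic oracle | Its own session | Locality | $\tilde O(T^{1-1/(2q+4)})$ |

The retrained linear SVM used in [4] is not local. For classifiers from a fixed VC class, however, random sampling with empirical risk minimisation is already within $O(\sqrt T)$ of every oracle. Sublinear regret is difficult when capacity grows with the number of labels, as it does for nearest neighbours.

Our results concern labels rather than computation. Step 3 of PEAL takes polynomial time for fixed $S$, but we give no efficient implementation for unlimited switching. Theorem 3 applies to ensembles as defined in Section III-A, whereas Theorem 4 applies to all algorithms.

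## IV. Proofs of the Upper Bounds

### A. The Cost of a Preview

**Lemma 1.** *If $m\le M$, then $\mathbb EQ\le6M(m/M)^{1/q}$. Under the assumptions of Theorem 2, $\mathbb EQ=O(m\log^{2d+2}T)$.*

*Proof.* Reveal the probes and the unordered set of the $M$ instances. Then construct the cone backwards. For $i=M,\dots,1$:

1. For each probe with $I_p=i$, compute $\mathcal S(x_p',i)$ and mark its members.
2. Reveal which remaining instance is at position $i$, and remove it. If it was marked, or if some $I_p=i$, put $i$ in $\mathcal C$ and mark $\mathcal S(x_i,i-1)$.

A scan is computed by walking down each ranking and revealing coins as they are needed. The coin of an unmarked proposal has not been revealed, so that proposal is forced with conditional probability $\gamma$. The walk down ranking $j$ stops no later than the $k_j$-th newly revealed forced coin. Each scan thus creates at most $\sum_jk_j/\gamma=q$ new marks in conditional expectation.

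Scans do not use the order of the remaining instances. Hence the instance revealed in step 2 is uniform among the $i$ that remain.

Let $\alpha_i$ be the expected number of marked instances remaining after step 1 of stage $i$. Then $\Pr(i\in\mathcal C)\le\alpha_i/i+m/M$, and
$$\alpha_M\le\frac{qm}M,\qquad \alpha_{i-1}\le\Big(1+\frac{q-1}i\Big)\alpha_i+\frac{2qm}M .$$
Since $\prod_{r=i+1}^M(1+\frac{q-1}r)\le(M/i)^{q-1}$, we get $\alpha_i\le2qm(M/i)^{q-1}$. Put $i_*=(2qm)^{1/q}M^{1-1/q}$. Then
$$\mathbb E|\mathcal C|\le m+\int_0^\infty\min\{1,(i_*/s)^q\}\,ds=m+\frac q{q-1}\,i_* .$$
For $q\ge2$, both $q/(q-1)$ and $(2q)^{1/q}$ are at most $2$. This proves the first claim.

For the second claim it suffices to treat one probe, since the cone is the union of the cones of the probes. Condition on $I$, and call $x_I$ and $x'$ the *roots*. Let $L=C_1\Lambda$, with $C_1$ a large constant, and let $r_i=(L/i)^{1/d}$.

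Consider a scan made at position $i$. If $r_i\ge1$, it stays within distance $r_i$ of its centre. Otherwise, the number of available forced proposals within that distance is binomial with mean at least $\gamma c_1L/2$. A Chernoff bound and a union bound show that, with probability $1-O(1/M)$, every scan stays within its radius $r_i$.

A *chain* starts at a root and visits other proposals at positions $i_1>i_2>\cdots$, where each $x_{i_a}$ is within $r_{i_a}$ of its predecessor. The expected number of chains of length $h$ from one root is at most
$$\sum_{i_1>\dots>i_h}\ \prod_{a=1}^h\frac{c_2L}{i_a}\le\frac{(c_2L\Lambda)^h}{h!}.$$
This is at most $1/M$ for $h=\lceil e^2c_2L\Lambda\rceil$.

So, outside an event of probability $O(1/M)$, every $i\in\mathcal C\setminus\{I\}$ ends a chain shorter than $h$. It then lies within $hr_i$ of a root, which has probability at most $2c_2h^dL/i$. Summing over $i$ gives $\mathbb E|\mathcal C|=O(h^dL\Lambda)=O(\Lambda^{2d+2})$. ∎

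### B. Choosing a Schedule

**Lemma 2.** *Let $P^*$ be a distribution on schedules. It may depend on the stream, including its labels, but not on the probes. If $\mathbb E\,\mathrm{KL}(P^*\|P)\le D-4$, then*
$$\mathbb E\,Y_M(\hat\sigma)\ge\mathbb E\,\mathbb E_{\sigma\sim P^*}Y_M(\sigma)-3M\sqrt{D/m}.$$

*Proof.* Condition on the stream. Write $g=Y_M/(2M)$, $\hat g=\hat Y/(2M)$ and $\Delta=|\hat g-g|$.

Fix $\sigma$. On $\{0,\dots,M\}$, the function $c/M$ is the distribution function of the variable that equals $I$ if $A_I=1$ and $M+1$ otherwise. Its empirical version is $\hat c/M$. The same holds for $v/M$, with the condition $A_IB=1$. The Dvoretzky–Kiefer–Wolfowitz inequality [19] states that an empirical distribution function from $m$ samples has uniform error above $\eta$ with probability at most $2e^{-2m\eta^2}$. By (3),
$$\Pr(\Delta>\eta)\le4e^{-2m\eta^2}.$$
Integrating gives $\mathbb Ee^{m\Delta^2}\le5$. Since $\lambda\Delta\le m\Delta^2+\lambda^2/(4m)$, it follows that $\mathbb Ee^{\lambda\Delta}\le5e^{\lambda^2/(4m)}$.

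The variational formula for relative entropy gives
$$\lambda\,\mathbb E_{\hat P}(\hat g-g)\le\mathrm{KL}(\hat P\|P)+\ln\mathbb E_Pe^{\lambda\Delta}.$$
Also, $\hat P$ maximises $\lambda\mathbb E_{P'}\hat g-\mathrm{KL}(P'\|P)$ over all $P'$. Therefore
$$\lambda\big(\mathbb E_{P^*}g-\mathbb E_{\hat P}g\big)\le\mathrm{KL}(P^*\|P)+\lambda\mathbb E_{P^*}\Delta+\ln\mathbb E_Pe^{\lambda\Delta}.$$
By Jensen's inequality, each of the last two terms has expectation at most $\ln5+\lambda^2/(4m)$. The expected gap in $g$ is thus at most $D/\lambda+\lambda/(2m)=\sqrt{2D/m}$. Multiplying by $2M$ completes the proof. ∎

### C. The Complexity of a Dynamic Oracle

Say that $x'$ *threatens* $x$ after $s$ proposals if, for some $j$, fewer than $k_j$ forced proposals among the first $s$ are ranked above $x'$ by $\rho_j(x,\cdot)$. A later proposal can enter the view of $x$ only if it threatens $x$.

Suppose $x$ and $x'$ are drawn independently of each other and of the first $s$ proposals. In each ranking, the number of those proposals above $x'$ is uniform on $\{0,\dots,s\}$. Hence
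$$\Pr(x'\text{ threatens }x)\le\frac1{s+1}\sum_j\sum_{r\ge0}\Pr\big(\mathrm{Bin}(r,\gamma)<k_j\big)=\frac q{s+1}. \tag{4}$$

**The restarting prior.** Assume $N\le M$. Split $[M]$ into consecutive blocks of length $\ell=\lceil\sqrt{NM}\rceil$, the last possibly shorter. Within block $b$, threats are taken after $(b-1)\ell$ proposals. A proposal is *pinned* if it threatens, or is threatened by, another proposal of its block. Otherwise it is *free*.

The prior $P$ gives each pinned proposal an independent uniform criterion. Independently in each block, it draws a uniform vector of counts $(f_1,\dots,f_N)$ whose sum is the number $f$ of free proposals. It then assigns the free proposals uniformly subject to these counts. This is Laplace's mixture, restarted in every block. It uses no labels.

**Lemma 3.** *Let $D_*=8q\Lambda^2\sqrt{NM}$, and let $P$ be the restarting prior. For every dynamic oracle there is a distribution $P^*$, depending only on the stream, such that*
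$$\mathbb E\,\mathrm{KL}(P^*\|P)\le D_*-4,\qquad \mathbb E\,\mathbb E_{\sigma\sim P^*}Y_M(\sigma)\ge\mathbb E\,Y_M^{\rm oracle}-D_* .$$

*Proof.* Let $\omega$ be the stream. Form $\tilde\omega$ by shuffling the free proposals of each block uniformly among their positions. Whether a proposal is pinned does not depend on the order within blocks. So, given the contents of the blocks and the position of each pinned proposal, the free proposals of $\omega$ are already in uniform order. Hence $\tilde\omega$ has the same law as $\omega$.

Run the oracle on $\tilde\omega$, repeating its last criterion after the $T$-th label. This gives every proposal a criterion, and so defines a schedule $\sigma$ on $\omega$. Let $P^*$ be the law of $\sigma$ given $\omega$.

*Step 1: the two runs label the same points.* The view of a proposal depends only on earlier blocks and on earlier members of its own block that threaten it. A free proposal has no such members. For a pinned proposal they are all pinned, and so keep their positions. By induction, every proposal has the same view, acceptance and note in the oracle's run on $\tilde\omega$ as in the run of $\sigma$ on $\omega$.

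*Step 2: their returns are close.* Let $\delta_b$ be the $\mathcal D$-mass of instances threatened by some proposal of block $b$. By (4), $\mathbb E\delta_b\le q/(b-1)$ for $b\ge2$. Both runs enter block $b$ with the same accuracy, and both stay within $\delta_b$ of it throughout the block. They also take the same number, at most $\ell$, of their first $T$ labels there. The expected absolute difference of their returns is therefore at most
$$2\ell\sum_b\mathbb E\delta_b\le2\ell(1+q\Lambda)\le D_* .$$

*Step 3: no schedule is much more likely under $P^*$ than under $P$.* Fix $\omega$ and a schedule $\sigma$, and reveal the shuffle one position at a time. Suppose the oracle's assignments so far agree with $\sigma$. Suppose $r$ free proposals remain in the current block, of which $\sigma$ assigns $r_n$ to criterion $n$.

At a free position, the oracle names some $n$ before seeing the proposal. That proposal is uniform among the $r$ remaining ones. Agreement therefore continues with probability $r_n/r$, after which $r_n$ and $r$ both fall by one. Whatever the oracle names, induction on $r$ bounds the conditional probability of agreement to the end of the block by $\prod_nr_n!/r!$. Thus
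$$P^*(\sigma)\le\prod_{\text{blocks}}\frac{f_1!\cdots f_N!}{f!},$$
where the counts are those of $\sigma$.

A block has at most $(\ell+1)^N$ count vectors. So if $G$ proposals are pinned,
$$\ln\frac{P^*(\sigma)}{P(\sigma)}\le G\ln N+\lceil M/\ell\rceil\,N\ln(\ell+1).$$

*Step 4: few proposals are pinned.* A block has at most $\ell^2$ ordered pairs, and each threat pins two proposals. By (4),
$$\mathbb EG\le\ell+\sum_{b\ge2}\frac{2q\ell}{b-1}\le3q\ell\Lambda .$$
Hence $\mathbb E\,\mathrm{KL}(P^*\|P)\le6q\Lambda^2\sqrt{NM}+2\Lambda\sqrt{NM}\le D_*-4$. ∎

### D. Proof of Theorems 1 and 2

Fewer than $T$ of the first $M$ proposals are forced with probability at most $e^{-T/4}$. So every session satisfies $0\le\mathbb E(Y-Y_M)\le Te^{-T/4}\le2$.

For $R$, use the restarting prior, $D=D_*$, and the $P^*$ of Lemma 3. For $R_S$, let $P$ be uniform on the schedules with at most $S$ switches. There are at most $N(NM)^S$ of them. Take $D=4+\ln N+S\ln(NM)$, and let $P^*$ be the law of the oracle's schedule given the stream.

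If $D>M$, which includes the case $N>M$ for $R$, skip the preview. The regret is then at most $T$, which is within the claimed bounds. Otherwise, Lemma 2 bounds the regret by
$$\mathbb EQ+3M\sqrt{D/m}+D+2. \tag{5}$$

For Theorem 1, take $m=\lceil M(D/M)^{q/(q+2)}\rceil$. By Lemma 1, (5) is at most $13M(D/M)^{1/(q+2)}$. Substitute the two values of $D$, and use $T\le M\le3T/\gamma$ and $(8q)^{1/(q+2)}\le2$.

For Theorem 2, take $m=\lceil D^{1/3}M^{2/3}\rceil$. By the second part of Lemma 1, (5) is $\tilde O(D^{1/3}M^{2/3})$. ∎

## V. Proofs of the Lower Bounds

### A. How Information Spreads through Views

Both main constructions divide the instances into regions of equal mass and use a single ranking. Each instance ranks its own region first, in an independent uniformly random order. To realise this, let the seed contain a random identifier and a random ordering of all identifiers. The identifier set can be taken so large that repetitions change every expectation below by an arbitrarily small amount, and we ignore them.

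Suppose a fraction $z$ of a region's labelled points carry some piece of information. A fresh instance of the region has a carrier in its view with probability
$$w\ge1-(1-z)^k\ge\frac{kz}{1+kz}. \tag{6}$$

**Lemma 4.** *Let $i_0\ge\xi\ge2$ and $Z_{i_0}\ge2$. Suppose that at each step $i\ge i_0$ the integer $Z_i$ either stays fixed or increases by one, and that it increases with conditional probability at least $\xi Z_i/(i+\xi Z_i)$. Then*
$$\mathbb E[1/Z_i]\le(i_0/i)^\xi+4\xi/i .$$

*Proof.* We prove the bound for $H_i=1/(Z_i-1)$, which starts at a value of at most $1$. An increase multiplies $H_i$ by $1-1/Z_i$. Since $Z_iH_i\le2$,
$$\mathbb E[H_{i+1}\mid\text{past}]\le\Big(1-\frac\xi{i+\xi Z_i}\Big)H_i\le\Big(1-\frac\xi i\Big)H_i+\frac{2\xi^2}{i^2}.$$
Induction now applies, because $0\le1-\xi/i\le(i/(i+1))^\xi$ and $4\xi/i-2\xi^2/i^2\le4\xi/(i+1)$. ∎

### B. Proof of Theorem 3

**The data.** Let $G=\lfloor\log_2N\rfloor$, and take $G$ groups of $r$ regions each. Put
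$$\nu=\frac T{Gr},\qquad i_0=\lceil\nu^{1-1/q}\rceil,\qquad\beta=\frac2{i_0}.$$
The value $\nu$ will exceed a large constant. Each region $j$ has an independent uniform sign $s_j$. An example in region $j$ has label $s_j$ with probability $\beta$, and label $0$ otherwise.

**The pipeline.** The criteria are indexed by $\theta\in\{\pm1\}^G$, with duplicates if necessary. A note has two parts.

- The first is an index $\theta$. The first labelled point records the criterion in use, and every later point copies the index from its view.
- The second is the sign of the point's region. It is stored if the point's own label reveals it, or if a point of the same region in its view stores it. Such a point is a *carrier*.

Every criterion scores $1$ if the view contains a carrier of the same region, and $\gamma$ otherwise. In region $j$ of group $g$, the classifier predicts $0$ if it sees such a carrier and $s_j=\theta_g$. Otherwise it predicts a class that never occurs.

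Let $W_j\in[0,1]$ be the probability that a fresh instance of region $j$ sees a carrier of its region, averaged over $t=1,\dots,T$. It depends neither on the signs nor on the choice of criteria. The return is
$$Y=\kappa\sum_g\sum_{j\in g}W_j(1+\theta_gs_j),\qquad\kappa=(1-\beta)\nu/2\in[\nu/4,\nu/2]. \tag{7}$$

**The signs reach the classifier.** We claim that $\mathbb EW_j\ge a$ for some $a=a(k,\gamma)>0$.

Let $Z_i$ count the carriers among the first $i$ labelled points of region $j$, in a session that is never stopped. Then $\Pr(Z_{i_0}\ge2)\ge\Pr(\mathrm{Bin}(i_0,2/i_0)\ge2)\ge1/2$. By (6), the next accepted point of the region sees a carrier with probability
$$\frac w{w+\gamma(1-w)}\ge\frac{qZ_i}{i+qZ_i}.$$
Apply Lemma 4 with $\xi=q$ at $i_1=\lfloor\gamma\nu/4\rfloor$. It gives $\mathbb E[1/Z_{i_1}\mid Z_{i_0}\ge2]=O(1/\nu)$. By Markov's inequality, $Z_{i_1}=\Omega(\nu)$ with probability at least $1/4$.

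With probability tending to one as $\nu$ grows, the region holds between $i_1$ and $6\nu/\gamma$ labels at all times $t\in[T/2,T]$. For the lower limit, count its forced proposals among the first $\lceil T/2\rceil$. For the upper limit, count all its proposals among the first $M$. So with probability at least $1/8$, carriers form a constant fraction of its labels throughout this period. This proves the claim.

**The best criterion.** Take $\theta_g$ to be the majority sign in group $g$. A sum of $r$ uniform signs has mean absolute value at least $\sqrt{r/2}$, and $\mathbb EW_j$ is the same for all $j$. The part of (7) that depends on $\theta$ therefore has expectation at least $\kappa aG\sqrt{r/2}$.

**Any ensemble.** The index $\theta$ is fixed before the session reveals its first label. Until then, signs can be uncovered only by extra labels. Each of these is non-zero with probability $\beta$, so the expected number of uncovered signs is at most $\beta\,\mathbb EQ$.

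Condition on all randomness other than the signs, which fixes every $W_j$. Signs that remain covered are independent of $\theta$ and contribute zero in expectation. As signs are uncovered, the sum of $W_js_j$ over the uncovered regions of a group is a martingale with increments bounded by $1$. Its second moment is at most the expected number of those regions. By the Cauchy–Schwarz inequality, the part of (7) that depends on $\theta$ has expectation at most $\kappa\sqrt{G\beta\,\mathbb EQ}$.

The regret, averaged over the signs, is thus at least
$$\kappa aG\sqrt{r/2}-\kappa\sqrt{G\beta\,\mathbb EQ}+\mathbb EQ\ \ge\ \kappa aG\sqrt{r/2}-\frac{\kappa^2G\beta}4. \tag{8}$$

*Part (a).* The right side of (8) is at least
$$\frac a{4\sqrt2}\sqrt{GT\nu}-\frac18G\nu^{1+1/q}.$$
Choose $r=\lceil C_0(T/G)^{2/(q+2)}\rceil$. Both terms then have order $G(T/G)^{(q+1)/(q+2)}$, with coefficients proportional to $C_0^{-1/2}$ and $C_0^{-1-1/q}$ respectively. The first dominates for a large constant $C_0$. The condition $\log N\le cT$ makes $\nu$ large enough.

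*Part (b).* Let the regions be equal subintervals of $[0,1]$. Use nearest-neighbour views, constant scores, and notes that hold only $\theta$. Give every example in region $j$ the label $s_j$, and let the classifier predict $\theta_g$ in group $g$. Then the formula for $Y$ in (7) holds with $W_j=1$ and $\kappa=\nu/2$, and (8) holds with $a=\beta=1$. Taking $r=\lceil(T/G)^{2/3}\rceil$ gives regret at least $\frac3{16}G^{1/3}T^{2/3}$.

*Part (c).* Use the first construction with $G=r=1$ and $Q=0$. The left side of (8) is $\Omega(T)$. All criteria behave identically after the first label, so only the first term of (1) can be non-zero. ∎

### C. Proof of Theorem 4

Let $N=10^4$, $\gamma=1/N$, $k=\lceil\log_2T\rceil$, $b=\lfloor T/20\rfloor$ and $p=\lfloor b/14\rfloor$. There are $N$ regions. Each instance has a uniform coordinate in a finite field with at least $T^3$ elements, and its label lies in the same field.

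In one uniformly chosen region $\theta$, the label is a uniformly random polynomial of degree less than $p$, evaluated at the coordinate. In every other region, it is a uniformly random function of the coordinate.

Criterion $n$ scores $1$ on region $n$ and $\gamma$ elsewhere. A note stores the point's own example and all examples stored by points of the same region in its view. If the classifier finds $p$ examples of its region with distinct coordinates in its view, it interpolates them. Otherwise it predicts $0$.

**Criterion $\theta$ does well.** Each of its labels falls in region $\theta$ with probability above $1/2$, independently of the rankings. So with probability $1-o(1)$, the region holds at least $4b$ labels at all times $t\ge T/2$, with distinct coordinates.

Fix one of the region's first $b$ examples, and let $Z_i$ count the notes that contain it among the region's first $i$ labelled points. Then
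$$\Pr(Z_{2b}\ge2)\ge1-\Big(1-\frac k{2b}\Big)^b=1-o(1).$$
Condition on this event. By (6), Lemma 4 applies with $\xi=k$ and $i_0=2b$. For $4b\le i\le T$ it gives
$$\mathbb E\Big[\frac i{kZ_i}\Big]\le\frac{i\,2^{-k}}k+4\le5 .$$
By (6) and Jensen's inequality, a fresh instance of the region then finds the example with probability at least $1/6$. Without the conditioning, this probability is at least $1/7$ for large $T$.

A fresh instance thus finds at least $b/7$ of the first $b$ examples on average. It therefore finds at least $p$ of them with probability at least $1/14$. The expected return of criterion $\theta$ is at least $(1-o(1))T/(28N)$.

**No algorithm can match it.** The values of a random polynomial of degree less than $p$ at any $p$ distinct points are independent and uniform. So, until the algorithm has queried $p$ distinct coordinates of region $\theta$, its answers can be coupled with those from a world in which every region is a random function.

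In that world the queries are independent of $\theta$, and at most $T/p$ regions receive $p$ of them. Hence region $\theta$ receives $p$ distinct queries with probability at most $T/(pN)=(280+o(1))/N$. If it does not, each unqueried label in it is uniform given the answers. This is always so in the other regions. The expected return is therefore at most $(280/N^2+o(1))T$.

Since $280/N<1/28$, the gap is $\Omega(T)$. ∎

## VI. Conclusion

For local pipelines, one session of active learning suffices to match the learning curve that a dynamic oracle would have produced by itself. A sublinear number of labels previews all schedules at once, and the oracle's whole run has complexity only $\tilde O(\sqrt{NT})$. Some preview is necessary, and the guarantee fails once views reach logarithmic size.

Against the best single criterion we have determined the minimax rate. Against unlimited switching, the average regret decays as $T^{-\Theta(\gamma/k)}$, with an exponent between $1/(2q+4)$ and $1/(q+2)$. Closing this factor of two, and finding an efficient implementation for that case, remain open.
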